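# Explosion of density power divergence splines under overdispersion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spline estimators that minimize a penalized density power divergence protect nonparametric Poisson regression against outliers. We ask what they do when the counts are light-tailed but overdispersed. Beyond a certain amount of overdispersion the fitted mean leaves the range of the data: for cubic smoothing and penalized splines with the usual tuning, its *logarithm* is of exact order $n^{1/5}$. For the $L_2$-distance estimator the threshold is a mean of about 8 for geometric counts, and a variance-to-mean ratio of 7 for large, approximately normal counts. We determine where the fit explodes and what shape it takes there. Under stronger overdispersion every local minimizer diverges at least as fast. Normalizing the loss keeps the global minimizers bounded.

## 1 Introduction

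Let $Y_1,\ldots,Y_n$ be independent counts observed at $t_i=i/n$. Nonparametric Poisson regression assigns to $Y_i$ the density $f_{g(t_i)}$, where
$$f_\theta(y)=e^{-\mu}\mu^y/y!,\qquad \mu=e^\theta,$$
and estimates the smooth function $g$. In applications the Poisson distribution is often only a working model, because the variance exceeds the mean. We therefore let $Y_i$ have a general distribution $q_{t_i}$ on the non-negative integers. This does not change the target of penalized likelihood, whose expected loss is minimized at the logarithm of the mean whatever the dispersion.

Kalogridis, Claeskens and Van Aelst (2022) obtained a robust alternative by penalizing the density power divergence of Basu et al. (1998), which Ghosh and Basu (2016) had applied to parametric generalized linear models. They proved that, under the model, some local minimizer converges at the optimal rate, and they applied the Poisson version to lengths of hospital stay. Their method keeps the dispersion fixed, unlike the robust quasi-likelihood smoother of Croux et al. (2012). The general rate theories of Huang and Su (2021) and Kalogridis (2026) concern convex losses and do not cover it. The closest results on divergence to infinity are breakdown bounds for parametric density power divergence estimators (Jana et al., 2025), in which a contaminating distribution is sent to infinity.

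These works leave open whether the robust smoother even stays bounded when the $q_t$ are fixed and light-tailed but not Poisson. To our knowledge this question has not been raised.

We show that it need not stay bounded, and we describe the failure for cubic splines, the default in Kalogridis et al. (2022). Let $\lambda$ be the penalty parameter. A sign condition on $q_t$ separates a region where every global minimizer is bounded from one where it is of exact order $\lambda^{-1/4}$. On an interval of the second kind the rescaled fit is a cubic arch or a straight ramp. Under a stronger condition, which negative binomial counts with a large mean satisfy, no local minimizer escapes divergence.

The objective function resembles the second-order phase transition energies of Fonseca and Mantegazza (2000), and we borrow from that field the method of rescaling and local comparison. Wells at infinity have been studied there for potentials that depend on the derivative; see Braides (2026), and Gobbino and Picenni (2023), who also find cubic profiles. Our potential is random and depends on the function itself, and the main task is to bound the slope with which the fit leaves the data, from above and from below.

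## 2 The estimators under overdispersion

### 2.1 Density power divergence

Fix $\alpha\in(0,1]$. The density power divergence loss for the Poisson model is
$$l(y,\theta)=A(\theta)-\Big(1+\frac1\alpha\Big)f_\theta^\alpha(y),\qquad A(\theta)=\sum_{z\ge0}f_\theta^{1+\alpha}(z).\tag{1}$$
For a distribution $q$ let $Q_q(\theta)=\sum_yq(y)l(y,\theta)$. The loss is bounded, and $Q_q(\theta)\to0$ as $\theta\to\infty$. A finite value of $\theta$ thus improves on $\theta=\infty$ only if it makes $Q_q$ negative. We call $q$

- *stable* if $Q_q(\theta)<0$ for some $\theta$;
- *explosive* if $Q_q(\theta)>0$ for all $\theta$;
- *strongly explosive* if $Q_q'(\theta)<0$ for all $\theta$, which implies that it is explosive.

A Poisson distribution $f_{\theta_0}$ with a fraction $\epsilon<1/(1+\alpha)$ of arbitrary contamination is stable, since $Q_q(\theta_0)\le A(\theta_0)\{1-(1+1/\alpha)(1-\epsilon)\}<0$. The usual contamination experiments therefore never produce an explosive distribution. The usual models of overdispersion do.

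**Proposition 1.**

(a) *For every $\alpha\in(0,1]$ and $r>0$, the negative binomial distribution with mean $\nu$ and variance $\nu+\nu^2/r$ is stable for all small $\nu$ and strongly explosive for all large $\nu$.*

(b) *For $\alpha=1$ there is a $\nu^*$ such that the geometric distribution with mean $\nu$ is stable for $\nu<\nu^*$ and explosive for $\nu>\nu^*$.*

(c) *Let $Y_\nu$ be counts such that $(Y_\nu-\nu)/\sqrt\nu$ converges in distribution to $N(0,\phi)$ as $\nu\to\infty$, and put*
$$\phi_\alpha=\{(1+\alpha)^3-\alpha^2\}/\alpha^3.$$
*For all large $\nu$, the distribution of $Y_\nu$ is stable if $\phi<\phi_\alpha$ and explosive if $\phi>\phi_\alpha$.*

The proof gives an equation for $\nu^*$, whose numerical solution is $\nu^*\approx7.98$. In (c), $\phi_1=7$, $\phi_{1/2}=25$ and $\phi_{1/4}=121$.

### 2.2 Smoothing and penalized spline type estimators

The estimators minimize
$$L_n(g)=\frac1n\sum_{i=1}^nl(Y_i,g(t_i))+\lambda\|g''\|^2\tag{2}$$
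over a space $\mathcal G$, where $\|\cdot\|$ is the $L^2([0,1])$-norm. For the smoothing spline, $\mathcal G$ is the Sobolev space $\mathcal W^{2,2}([0,1])$. For the penalized spline, it is the space of cubic splines with $K$ equidistant interior knots. We treat both cases together. Local minimizers are understood with respect to the Sobolev norm.

## 3 Asymptotic behaviour of the estimators

### 3.1 Global minimizers

Write $Q_t=Q_{q_t}$ and $Q_t^*=\inf_\theta Q_t(\theta)$, and let
$$D=\{t\in[0,1]:q_t\text{ is stable}\},\qquad E=\{t\in[0,1]:q_t\text{ is explosive}\}.$$
We work under three assumptions.

- **(A1)** The map $t\mapsto q_t(y)$ is continuous for each $y$, $q_t(1)>0$ for each $t$, and $\sup_t\sum_yy^kq_t(y)<\infty$ for each $k$.
- **(A2)** $n^{-2+\eta}\le\lambda\le\bar\lambda_n$ for a fixed $\eta>0$ and a fixed sequence $\bar\lambda_n\to0$. For penalized splines, $K\lambda^{1/4}\ge1/\kappa$ for a fixed $\kappa\ge1$.
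- **(A3)** The set $D$ is not empty, and $0,1\in D\cup E$.

Assumption (A1) excludes heavy tails and implies that $D$ and $E$ are open in $[0,1]$. Apart from the factor $n^\eta$, the lower bound in (A2) is the condition $n\lambda^{1/2}\to\infty$ of Kalogridis et al. (2022). Their rate-optimal choices $\lambda\asymp n^{-4/5}$ and $K\asymp n^{1/5}$ are allowed. Our results are uniform over all $\lambda$ and $K$ satisfying (A2), so within this range both may depend on the data. Assumption (A3) says that part of the data is stable and that neither end point is a borderline case.

**Example 1 (Geometric responses).** Let $\alpha=1$ and let $q_t$ be geometric with mean $2+10t$. Then (A1) and (A3) hold with $D=[0,a)$ and $E=(a,1]$, where $a=(\nu^*-2)/10\approx0.6$.

**Example 2 (Negative binomial responses).** Fix any $\alpha\in(0,1]$ and $r>0$, and let the mean increase continuously from a sufficiently small positive value to a sufficiently large one. Then (A1) and (A3) hold, and $q_1$ is strongly explosive.

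Below, "with high probability" means with probability tending to one. The first theorem gives existence and shows that the fit remains bounded on $D$, whatever happens elsewhere.

**Theorem 1.** *Assume (A1)–(A3). With high probability $L_n$ attains its minimum over $\mathcal G$. Uniformly over all global minimizers $\widehat g_n$,*
$$\int_0^1\{Q_t(\widehat g_n(t))-Q_t^*\}\,dt+\lambda\|\widehat g_n''\|^2=o_P(1).\tag{3}$$
*For each compact $J\subset D$ there is a constant $C_J$ such that, with high probability, every global minimizer satisfies $\sup_J|\widehat g_n|\le C_J$.*

By (3), the fit diverges in measure on $E$. Since $Q_t(\theta)$ decays exponentially, a height of order $\log(1/\lambda)$ already brings the loss within $\lambda$ of its infimum, which suggests logarithmic growth. Our main result shows that the growth is far faster. Put $E^c=[0,1]\setminus E$.

**Theorem 2.** *Assume (A1)–(A3). There are constants $0<c<C<\infty$ such that, uniformly over $t\in[0,1]$ and all global minimizers,*
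$$c\operatorname{dist}(t,E^c)-o_P(1)\le\lambda^{1/4}\,\widehat g_n(t)\le C\operatorname{dist}(t,D)+o_P(1).\tag{4}$$
*If $(a,b)$ is a component of $E$ with $a,b\in\overline D$, then there are random $\beta_n,\beta_n'\in[c,C]$ such that, uniformly on $[a,b]$,*
$$\lambda^{1/4}\,\widehat g_n(t)=\frac{(t-a)(b-t)}{(b-a)^2}\{\beta_n(b-t)+\beta_n'(t-a)\}+o_P(1).$$
*If $(a,1]$ is a component with $a\in\overline D$, then $\lambda^{1/4}\widehat g_n(t)=\beta_n(t-a)+o_P(1)$ uniformly on $[a,1]$, for some random $\beta_n\in[c,C]$. A component $[0,b)$ behaves symmetrically.*

Intuitively, the fit crosses the range of the data within one bandwidth, which is of order $\lambda^{1/4}$ (Silverman, 1984). Above the data the loss is almost flat and only bending is penalized, so the fit keeps the slope it has acquired.

The following consequence of (4) and (A1) compares the fitted mean with the observations.

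**Corollary 1.** *Assume (A1)–(A3) and $\lambda\asymp n^{-4/5}$. For each compact $J\subset E$ there are $c_J,C_J>0$ such that, with high probability,*
$$\exp(c_Jn^{1/5})\le e^{\widehat g_n(t)}\le\exp(C_Jn^{1/5})\qquad(t\in J),$$
*whereas $\max_iY_i=o_P(n^\epsilon)$ for every $\epsilon>0$.*

### 3.2 Local minimizers

The objective function is not convex, and both the theory and the algorithm of Kalogridis et al. (2022) are local. One might therefore hope that a good starting value avoids the problem. When a strongly explosive distribution is present, there is no bounded local minimizer to find.

**Theorem 3.** *Assume (A1) and (A2), and let $q_t$ be strongly explosive for at least one $t$. There is a $c>0$ such that, with high probability, every local minimizer $g$ of $L_n$ over $\mathcal G$ satisfies*
$$\sup_{t\in[0,1]}|g(t)|\ge c\lambda^{-1/4}.$$

Under (A3), Theorem 2 shows that this order is attained.

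## 4 Practical implications

### 4.1 Selection of the tuning parameter

Proposition 1(c) shows that, for large counts, increasing $\alpha$ reduces the overdispersion that the estimator tolerates. This matters for the selection rule of Kalogridis et al. (2022), which starts from the fit $\widehat g_{n,1}$ with $\alpha=1$ and minimizes $\|\widehat g_{n,\alpha}-\widehat g_{n,1}\|^2$ plus a non-negative variance estimate. If this pilot explodes as in Theorem 2, any bounded fit receives a score of order at least $\lambda^{-1/2}$, where $\lambda$ is the pilot's penalty parameter. A bounded fit can then win this comparison only if the pilot's own variance estimate is at least as large.

### 4.2 A normalized loss

The explosion is driven by the additive term $A(\theta)$ in (1), which rewards a diffuse fitted distribution. Jones et al. (2001) and Fujisawa and Eguchi (2008) study a divergence that corresponds to the normalized loss
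$$\widetilde l(y,\theta)=-f_\theta^\alpha(y)/A(\theta)^{\alpha/(1+\alpha)}.$$
This loss is also bounded, and by Hölder's inequality it is Fisher consistent at the Poisson model.

**Proposition 2.** *Assume (A1) and (A2), and replace $l$ by $\widetilde l$ in (2). There is a constant $C$ such that, with high probability, global minimizers exist and all satisfy $\sup_{[0,1]}|\widehat g_n|\le C$.*

## 5 Discussion

A bounded influence function at the Poisson model does not protect the penalized density power divergence estimator against overdispersion. Geometric counts whose means lie between 2 and 12 already produce fitted means that grow faster than any power of $n$.

We have not shown that the slopes $\beta_n$ converge. We also do not treat other penalty orders, the regime $K=o(\lambda^{-1/4})$, or the question of whether AIC selects $\lambda$ within (A2). The results are asymptotic, and we make no claim about the published fits to the hospital data, which we have not reanalysed.

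## Appendix: proofs of the theoretical results

The letters $c,C$ denote positive constants that may change from line to line, and $|\cdot|$ denotes Lebesgue measure when applied to a set.

### A.1 The loss function and proof of Proposition 1

Put $\omega_0(\theta)=\min(1,e^{-\alpha\theta/2})$, and $\omega_j(\theta)=\omega(\theta)=\min(e^{\alpha\theta},e^{-\alpha\theta/2})$ for $j\ge1$. Derivatives of $l$ and $Q_t$ are taken in $\theta$.

**Lemma 1.** *For $0\le j\le3$ we have $|l^{(j)}(y,\theta)|\le C(1+y)^j\omega_j(\theta)$. Under (A1) there is an $M\ge1$ such that, uniformly in $t$,*

- *$Q_t\asymp\omega$ and $-Q_t'\asymp\omega$ on $[M,\infty)$;*
- *$-Q_t'\asymp\omega$ and $Q_t''\le\alpha Q_t'/2$ on $(-\infty,1-M]$.*

*Proof.* Let $z=|\sqrt y-\sqrt\mu|$. We have $y\log(y/\mu)-y+\mu\ge z^2$ and $1+\mu\le(1+y)(1+z)^2$. Also, for $j\ge1$, $\partial_\theta^jf_\theta^\alpha/f_\theta^\alpha$ is a polynomial of degree $j$ in $(y,\mu)$ without constant term. With Stirling's formula these facts give
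$$|\partial_\theta^jf_\theta^\alpha(y)|\le C(1+y)^j(1+\mu)^{-\alpha/2}e^{-cz^2}.\tag{5}$$
The same holds with any positive exponent in place of $\alpha$. For $\mu\le1$ and $j\ge1$, the left side of (5) is also at most $C(1+y)^j\mu^\alpha$.

By Gaunt et al. (2019, Theorem 1.1), for each $\gamma>0$ there is a complete asymptotic expansion
$$\sum_yf_\theta^\gamma(y)\sim\gamma^{-1/2}(2\pi\mu)^{(1-\gamma)/2}(1+a_1\mu^{-1}+a_2\mu^{-2}+\cdots),\qquad\mu\to\infty.\tag{6}$$
It may be differentiated three times in $\theta$. Indeed, the remainder can be made $O(\mu^{-k})$ for any $k$, its fourth derivative is $O(\mu^5)$ by (5), and the Landau–Kolmogorov inequality on $[\theta,\theta+1]$ controls the intermediate derivatives. As $\theta\to-\infty$, the series for $A$ gives $A^{(j)}(\theta)\sim-(1+\alpha)\mu$ for $j\ge1$. This proves the bound on $l^{(j)}$.

By (A1), the $q_t$-expectation of the right side of (5) is $o(\mu^{-\alpha/2})$ as $\theta\to\infty$, uniformly in $t$. Hence $Q_t\sim A$ and $Q_t'\sim-\alpha A/2$. As $\theta\to-\infty$, termwise differentiation gives $Q_t^{(j)}\sim-\alpha^jb_t\mu^\alpha$ for $j=1,2$, uniformly in $t$, where
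$$b_t=(1+1/\alpha)q_t(1)+2\{1-q_t(0)\}1_{\{\alpha=1\}}$$
is bounded away from zero. ∎

Under (A1), integrating $Q_t'$ over $[-M,1-M]$ gives a constant $c_1>0$ such that
$$Q_t(\theta)\ge Q_t^*+2c_1\qquad(\theta\le-M).\tag{7}$$
The function $Q_t(\theta)$ is continuous in $t$, uniformly in $\theta$, and $t\in E$ if and only if $\min_{[-M,M]}Q_t>0$. Hence $D$ and $E$ are open, and $Q_t\ge c_J\omega_0$ for $t$ in any compact $J\subset E$. For $t\in D$ the infimum $Q_t^*$ is attained in $[-M,M]$.

*Proof of Proposition 1.* (a) For small $\nu$ we have $Q_q(-\infty)=1-(1+1/\alpha)q(0)<0$. For large $\nu$ we use
$$Q_q'=A'-(1+\alpha)\Sigma,\qquad\Sigma=\sum_yq(y)(y-\mu)f_\theta^\alpha(y).$$
By Hölder's inequality, $A'=(1+\alpha)\mu\sum_y\{f_\theta(y-1)-f_\theta(y)\}f_\theta^\alpha(y)<0$. The asymptotics above then give $-A'\ge c\min(\mu,\mu^{-\alpha/2})$.

With $s=r/(r+\nu)$, the negative binomial probabilities satisfy
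$$q(y)\le Cs^r(1+y)^{r-1}e^{-sy},\qquad|q(y+1)/q(y)-1|\le C\{(1+y)^{-1}+s\}.$$
Hence $q(y)\le\zeta(1+y)^{-1/2}$ and $|q(y+1)-q(y)|\le\zeta(1+y)^{-3/2}$, where $\zeta=Cs^{\min(r,1/2)}\to0$.

If $\mu\le1$, only $y=0$ contributes a negative term, so $\Sigma\ge-\zeta\mu$. If $\mu\ge1$, let $k=\lfloor\mu\rfloor$. The derivative of (6) with $\gamma=\alpha$ gives
$$q(k)\Big|\sum_y(y-\mu)f_\theta^\alpha(y)\Big|\le C\zeta\mu^{-\alpha/2}.$$
Moreover, $|q(y)-q(k)|\le C\zeta\mu^{-1}(1+z)^5$ and $|y-\mu|\le C\mu^{1/2}(1+z)^2$, while (5) gives $\sum_y(1+z)^7f_\theta^\alpha(y)\le C\mu^{(1-\alpha)/2}$. Thus $|\Sigma|\le C\zeta\mu^{-\alpha/2}$. It follows that $Q_q'<0$ everywhere once $\zeta$ is small.

(b) With $s=1/(1+\nu)$ we have $Q_q=a(\mu)-2se^{-s\mu}$, where
$$a(\mu)=e^{-2\mu}I_0(2\mu)=\frac1\pi\int_0^\pi e^{-2\mu(1-\cos x)}dx$$
and $I_k$ denotes the modified Bessel function. The function $\log a$ is strictly convex, with derivative increasing from $-2$ to $0$. Therefore
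$$\Phi(s)=\max_{\mu\ge0}\{\log(2s)-s\mu-\log a(\mu)\}$$
is attained at a unique $\mu_s>0$, which solves $s=2\{1-I_1(2\mu_s)/I_0(2\mu_s)\}$. The distribution is stable if $\Phi(s)>0$ and explosive if $\Phi(s)<0$.

By Amos (1974), $I_1(x)/I_0(x)\ge x/(1+\sqrt{1+x^2})>1-1/x$. Hence $\Phi'(s)=1/s-\mu_s>0$. By (a), $\Phi$ takes both signs, so $\nu^*$ is the unique solution of $\Phi(1/(1+\nu^*))=0$.

(c) Write $Q_q=A\{1-(1+1/\alpha)R\}$, where $R=\mathbb Ef_\theta^\alpha(Y_\nu)/A(\theta)$. Consider sequences $\nu\to\infty$ and $\mu$ along which $2(\sqrt\mu-\sqrt\nu)\to x\in[-\infty,\infty]$. If $x$ is infinite, then $R\to0$ by (5) and $A\asymp(1+\mu)^{-\alpha/2}$. Otherwise (6) and the local limit theorem for the Poisson distribution give
$$R\to\Big(\frac{1+\alpha}{1+\alpha\phi}\Big)^{1/2}\exp\Big\{-\frac{\alpha x^2}{2(1+\alpha\phi)}\Big\}.$$
Thus $\sup_\theta R\to\{(1+\alpha)/(1+\alpha\phi)\}^{1/2}$. This limit decreases in $\phi$ and equals $\alpha/(1+\alpha)$ at $\phi=\phi_\alpha$. ∎

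### A.2 Reduction to a differential equation

Let $N=\lceil n^{\eta/4}\rceil$ and
$$\Delta_n=\frac1N\max_{\mathcal I}\sum_y(1+y)^3\Big|\sum_{i\in\mathcal I}\{1_{\{Y_i=y\}}-q_{t_i}(y)\}\Big|,$$
where $\mathcal I$ ranges over sets of at most $2N$ consecutive indices. For $k\ge2$, the Marcinkiewicz–Zygmund inequality bounds the $L^k$-norm of the inner sum by $C_kN^{1/2}\sup_tq_t(y)^{1/k}$. By (A1), the $L^k$-norm of $\Delta_n$ is therefore $O(n^{2/k}N^{-1/2})$, which tends to zero if $k$ is large.

We restrict attention to events, of probability tending to one, on which $\Delta_n$ is bounded by a fixed null sequence. They depend on neither $\lambda$ nor $K$. **The remaining arguments are deterministic.** They apply, for large $n$, along any sequence of such samples and of parameters satisfying (A2), and this gives the stated uniformity.

Put $h=\lambda^{1/4}$, $T=1/h$, $x_i=t_i/h$ and $u(x)=g(hx)$. Then $L_n(g)=h\,\mathcal E_{[0,T]}(u)$, where
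$$\mathcal E_G(u)=\frac1{nh}\sum_{x_i\in G}l(Y_i,u(x_i))+\int_G(u'')^2.$$
We continue to write $\mathcal G$ for the rescaled space, whose knot spacing is at most $\kappa$. For smoothing splines set $\kappa=1$. Partition $(0,T]$ into *blocks* $(x_i,x_j]$ with $N\le j-i<2N$, where $x_0=0$. Their lengths are at most $\delta=2N/(nh)$, and (A2) gives $\delta T\to0$.

**Lemma 2.** *There is a sequence $\epsilon_n\to0$ such that, for every block $B$, $x\in B$, $j\le2$, absolutely continuous $\varphi$, and $u$ with $|u'|\le T$ on $B$,*
$$\Big|\frac1{nh}\sum_{x_i\in B}l^{(j)}(Y_i,u(x_i))\varphi(x_i)-Q_{hx}^{(j)}(u(x))\int_B\varphi\Big|\le\epsilon_n|B|\,\omega_j(u(x))\Big(\sup_B|\varphi|+\int_B|\varphi'|\Big).$$

*Proof.* The block averages of $(1+Y_i)^3$ are bounded. Put $\theta=u(x)$. Replace successively $u(x_i)$ by $\theta$, then $l^{(j)}(Y_i,\theta)$ by $Q_{t_i}^{(j)}(\theta)$, then $t_i$ by $hx$, and finally the Riemann sum of $\varphi$ by its integral. By Lemma 1 the four errors have the stated form, with $\epsilon_n$ replaced by $C\delta T$, $C\Delta_n$, $o(1)$ and $C/N$, respectively. The second step uses summation by parts and the third uses (A1). ∎

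In particular, if $|u'|\le T$, then for every interval $G$,
$$\mathcal E_G(u)=\int_G\{(u'')^2+Q_{hx}(u)+O(\epsilon_n)\omega_0(u)\}\,dx+O(\delta).\tag{8}$$

**Lemma 3.** *Let $u$ be a stationary point of $\mathcal E_{[0,T]}$ on $\mathcal G$. There is a $U\in\mathcal W^{4,\infty}([0,T])$ such that $U''$ and $U'''$ vanish at $0$ and $T$ and, with $F=U^{(4)}$,*
$$|F|\le C_1,\qquad|U^{(j)}-u^{(j)}|\le C_1\quad(j=0,1,2),$$
*where $C_1$ is a constant. If $|u'|\le T$, then also*
$$F(x)=-\tfrac12Q_{hx}'(u(x))+O(\epsilon_n)\,\omega(u(x)).\tag{9}$$

*Proof.* Let $\sigma$ be the signed measure with mass $-l'(Y_i,u(x_i))/(2nh)$ at $x_i$. Stationarity means that $\int u''\varphi''=\int\varphi\,d\sigma$ for all $\varphi\in\mathcal G$. Thus $\sigma$ annihilates linear functions, and $\psi(x)=\int(x-y)_+\,d\sigma(y)$ satisfies $\int\varphi\,d\sigma=\int\psi\varphi''$. Consequently $u''=P\psi$, where $P$ is the identity for smoothing splines and the orthogonal projection onto the continuous linear splines otherwise. In the supremum norm, $\|P\|\le3$ (Ciesielski, 1963).

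On each block $B$ let $F$ be the linear function with the same mass and first moment as $\sigma|_B$. Since $|\sigma|(B)\le C|B|$, the function $F$ is bounded. Lemma 2, applied with a constant and a centred linear $\varphi$, gives (9). The function $\Psi(x)=\int_0^x(x-y)F(y)\,dy$ satisfies $|\Psi-\psi|\le C\delta^2$, and $\Psi=\Psi'=0$ at $0$ and $T$.

Define $U$ by $U''=\Psi$, $U(0)=u(0)$ and $U'(0)=u'(0)$. Then
$$(U-u)''=(\Psi-P\Psi)+P(\Psi-\psi).$$
The second term and its first two primitives are $O(\delta^2T^2)$. The first term vanishes for smoothing splines, and otherwise it is $O(\kappa^2)$ by linear interpolation. It is orthogonal to $(\xi-\cdot)_+$ for every knot $\xi$, including $T$, so its second primitive vanishes at all knots. By Rolle's theorem both of its primitives are bounded. ∎

By Lemma 3, on an interval $H$ of length $R\ge1$ the function $u$ and its first two derivatives are within $C(R)$ of those of a cubic polynomial. Hence, for any unit interval $H_0\subset H$,
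$$\sup_H(|u|+|u'|+|u''|)\le C(R)\big(1+\sup_{H_0}|u|\big).\tag{10}$$

Suppose now that $|u'|\le T$, and put $M_1=M+C_1$. An *excursion* is a component of $\{|U|>M_1\}$. By (9) and Lemma 1, $F\asymp\omega(U)>0$ on every excursion. Since $\int_0^TF=0$, no excursion is the whole interval. Each one therefore has at least one *level end*, that is, an end at which $|U|=M_1$. Any other end is $0$ or $T$.

**Lemma 4.** (a) *Let $v\in\mathcal W^{4,\infty}([0,R])$ satisfy $v(0)=0$, $|v|\le m$ and $v^{(4)}=\pm F$ for some $F\ge0$. Put*
$$\rho(x)=\frac16\int_0^{R/2}\{y^3-(y-x)_+^3\}F(y)\,dy.$$
*Then $|v(x)\pm\rho(x)|\le Cmx/R$ on $[0,R/2]$.*

(b) *Let $u$ be stationary with $|u'|\le T$, let $X$ be an excursion on which $U>M_1$, and let $d(x)$ be the distance from $x$ to the nearest level end of $X$. Then $U\ge c\,d-C$ on $X$. Moreover, $|U-p|+|U'-p'|\le C$ on $X$ for some cubic polynomial $p$, which is linear if $X$ has only one level end.*

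*Proof.* (a) Integrating $v^{(4)}$ against a smooth bump gives $\int_{R/4}^{R/2}F\le CmR^{-3}$. Let $w(x)=\frac16\int_0^{R/2}(y-x)_+^3F(y)\,dy$. Then $v\mp w$ is a cubic polynomial on $[0,R/2]$ and is bounded by $Cm$ on $[R/4,R/2]$. Its derivative is therefore bounded by $Cm/R$ on $[0,R/2]$. Since $\rho=w(0)-w$, the claim follows.

(b) Measure $x$ from a level end into $X$. Apply (a) to $v=U-M_1\ge0$, with $2\le R\le|X|$ and $m=\max_{[0,R]}v$. This gives $v+\rho\le Cm/R$ on $[0,1]$. If $m\le R$, then $v\le C$ and hence $F\ge c$ on $[0,1]$, so that $c\le\rho(1)\le Cm/R$. In either case,
$$\max_{[0,R]}v\ge cR.\tag{11}$$

If both ends are level ends, then $v$ is unimodal. Otherwise $v'$ would have signs $+,-,+,-$ at four successive points, and its third divided difference would be negative, contradicting $F>0$. If the other end is not a level end, then $v''=v'''=0$ there, so $v$ is convex and non-decreasing. In both cases (11), applied from each level end, gives $v(x)\ge c\,d(x)$ whenever $d(x)\ge2$.

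It follows that $F\le Ce^{-cd}$ on $X$. Let $x^*$ maximize $d$ over $\overline X$, and let $p$ be the cubic Taylor polynomial of $U$ at $x^*$. Then
$$U(x)-p(x)=\frac16\int_{x^*}^x(x-y)^3F(y)\,dy.$$
In this integral $|x-y|\le d(y)$, so the integral and its derivative are bounded. If there is only one level end, then $x^*$ is the other end and $p$ is linear. ∎

To construct elements of $\mathcal G$ we use a local spline projector $\Pi$ (Lyche and Schumaker, 1975). This linear map fixes the cubic splines, the value $\Pi\varphi(x)$ depends only on $\varphi$ within distance $5\kappa$ of $x$, and
$$|(\Pi\varphi-\varphi)^{(j)}(x)|\le C\sup_{|y-x|\le5\kappa}|\varphi^{(k)}(y)|\qquad(j\le2\le k\le4).$$
For smoothing splines $\Pi$ is the identity.

### A.3 Proofs of Theorem 1 and Proposition 2

Let $u$ be a global minimizer, and let $S\ge5M+3$ be a large constant. Call $x$ an *anchor* if $|u(x)|\le M$ and $|u|\le S$ on $[x-1,x+1]\cap[0,T]$. The anchors form a closed set. By (10), $u$, $u'$ and $u''$ are bounded within any fixed distance of an anchor. A *gap* is the closure of a component of the set of non-anchors.

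**Lemma 5.** (a) *If the interior of an interval $H$ contains no anchor, then*
$$|H\cap\{|u|\le M\}|\le2+\gamma\Big(\int_H(u'')^2+|H\cap\{u<-M\}|\Big),$$
*where $\gamma=CS^{-1/3}$ and $C$ does not depend on $S$.*

(b) *Let $G$ be a closed interval of length at least $30\kappa$, each end of which is an anchor or an end of $[0,T]$. Let $p$ be a polynomial of degree at most two with $|p|,|p'|,|p''|\le M$ at the anchored ends. Then $\mathcal E_G(u)\le\mathcal E_G(p)+C(S)$.*

*Proof.* (a) Suppose that $|u(x)|\le M$ and $H_x=[x-1,x+1]\subset H$. Then $\sup_{H_x}|u|>S$, and on $H_x$ the function $u$ is within a constant of a cubic $p$. Remez's inequality gives $|H_x\cap\{|p|\le b\}|\le C(b/\sup_{H_x}|p|)^{1/3}$, and hence $|H_x\cap\{|u|\le M\}|\le CS^{-1/3}$.

If $\int_{H_x}(u'')^2<1$, then $|u'-u'(x)|\le1$ on $H_x$, and so $|u'(x)|\ge S-M-1\ge4M+2$. This forces $u<-M$ on a subinterval of $H_x$ of length $1/2$. In either case,
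$$\int_{H_x}(u'')^2+|H_x\cap\{u<-M\}|\ge1/2.$$
Now cover all such points $x$ by intervals $H_x$ with overlap at most two, and sum. The remaining points lie within distance one of an end of $H$.

(b) Choose a smooth cut-off $\chi$ with bounded derivatives that vanishes outside $G$ and within $5\kappa$ of the anchored ends, and equals one on $G$ beyond distance $6\kappa$ from them. Then $v=u+\Pi\{\chi(p-u)\}$ belongs to $\mathcal G$ and equals $u$ outside $G$. On $G$ it equals $p$, except within $11\kappa$ of the anchored ends, where $v''$ is bounded. Since $u$ is minimal and the loss is bounded, $\mathcal E_G(u)\le\mathcal E_G(v)\le\mathcal E_G(p)+C(S)$. ∎

*Proof of Theorem 1.* Write any $g\in\mathcal G$ as a linear function plus a remainder $w$ with $|w|,|w'|\le s=\|g''\|$. The total variation of $\arctan g$ is at most
$$s+\int_{\mathbb R}\frac{dz}{1+(|z|-s)_+^2}=\pi+3s.$$
By Lemma 1, $l(y,\theta)$ is Lipschitz in $\arctan\theta$ with constant $C(1+y)$. Replacing $g$ by one of its values on each block and applying Lemma 2 to these constants gives
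$$\Big|\frac1n\sum_il(Y_i,g(t_i))-\int_0^1Q_t(g(t))\,dt\Big|\le\epsilon_n+\frac{CN}n(1+\|g''\|).\tag{12}$$
The value $\int Q_t^*\,dt$ can be approached arbitrarily closely by $\int Q_t(g(t))\,dt$ with a step function $g$, and hence with a smooth one. Spline approximation of that function and (12) yield $\inf L_n\le\int Q_t^*\,dt+o(1)$.

Suppose that $L_n(g)\le\inf L_n+1/n$. Then $\lambda\|g''\|^2\le C$, so the right side of (12) tends to zero and $g$ satisfies (3). Let $J\subset D$ be a compact interval of positive length. By (7) and Lemma 1, $Q_t(\theta)-Q_t^*\ge c_J$ for $t\in J$ and $|\theta|>M$. Hence $|J\cap\{|g|>M\}|\to0$. In particular $|g|\le M$ at two points a fixed distance apart, and therefore
$$\sup|g|+\sup|g'|\le C(1+\|g''\|)=o(\lambda^{-1/2}).$$
For fixed large $n$, minimizing sequences are thus bounded in $\mathcal W^{2,2}$, and weak lower semicontinuity gives a minimizer. Every minimizer satisfies (3) and, after rescaling, $|u'|\le T$.

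Since $\int_0^T(u'')^2$ and $|TJ\cap\{|u|>M\}|$ are $o(T)$, the interval $TJ$ contains a subinterval of length four on which both quantities are at most $1/4$. There $|u'|\le M+1$, so its middle half contains an anchor. We have shown that
$$TJ\text{ contains an anchor for large }n,\text{ for every non-degenerate interval }J\subset D.\tag{13}$$

Let $J\subset D$ now be any compact set. We claim that the gaps meeting $TJ$ have bounded length. By (10), this will complete the proof. If the claim fails, there are such gaps $G$ with $|G|\to\infty$ along a subsequence. By (13) we may assume that $hG$ shrinks to a point $t\in J$. Lemma 5(b), with $p$ a constant minimizing $Q_t$, and (8) give
$$\mathcal E_G(u)\le|G|\{Q_t^*+o(1)\}.$$
On the other hand, $Q_t(\theta)\ge Q_t^*+c_t1_{\{|\theta|>M\}}$ for some $c_t\in(0,1]$. If $S$ is so large that $\gamma\le1/2$, then (8) and Lemma 5(a) give $\mathcal E_G(u)\ge|G|\{Q_t^*+c_t/2-o(1)\}$. This is a contradiction. ∎

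*Proof of Proposition 2.* The loss $\widetilde l$ satisfies the derivative bounds of Lemma 1 with $e^{-\alpha\theta/2}$ replaced by $e^{-\alpha\theta/(2+2\alpha)}$. Its expectation $\widetilde Q_t$ is negative and continuous in $t$. Uniformly in $t$, it tends to zero as $\theta\to\infty$ and equals $-q_t(0)-q_t(1)\mu^\alpha+o(\mu^\alpha)$ as $\theta\to-\infty$. Hence, for suitable $M$ and $c>0$,
$$\widetilde Q_t(\theta)\ge\inf\widetilde Q_t+c\qquad(|\theta|>M,\ t\in[0,1]).$$
The proofs of Lemmas 2, 3 and 5 and of Theorem 1 use only the derivative bounds and this separation. They therefore apply with $D=J=[0,1]$. ∎

### A.4 Proof of Theorem 2

Let $W=\{t:Q_t^*>-c_1\}$. Its complement is a compact subset of $D$. By (7), $Q_t(\theta)\ge c_1$ for $t\in W$ and $\theta\le-M$. Call $x$ a *low point* if $U(x)\le M_1$. Every anchor is a low point.

*Step 1: an energy bound.* Let $J$ be empty or a fixed compact interval in $E$. Let $G\supset TJ$ be as in Lemma 5(b), with at least one anchored end. Suppose that $hG\subset W$ and that all anchors in the interior of $G$ lie in $TJ$. We show that
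$$\int_G(u'')^2+|G\cap\{u<-M\}|\le C,\qquad\int_{TJ}\omega_0(u)\le C_J,\tag{14}$$
where $C$ does not depend on $J$ or $G$.

If both ends $y_1<y_2$ of $G$ are anchors, take $p(x)=(x-y_1)(y_2-x)/|G|$. Otherwise let $p$ be the distance from the anchored end. Since $|l|\le C\omega_0$, Lemma 5(b) gives $\mathcal E_G(u)\le C(S)$. In the other direction, (8) yields
$$\mathcal E_G(u)\ge\int_G(u'')^2+c\,|G\cap\{u<-M\}|+c_J\int_{TJ}\omega_0(u)-C\,|(G\setminus TJ)\cap\{|u|\le M\}|-o(1),$$
with $c$ and $C$ independent of $S$ and $J$. Apply Lemma 5(a) to the at most two intervals that form $G\setminus TJ$. We now fix $S$ so large that $\gamma\le1/2$ and $C\gamma\le\min(1,c)/2$. The negative term is then absorbed up to a constant, and (14) follows.

Since $G$ has an anchored end, (14) implies
$$|u'|\le C\sqrt T,\qquad u\ge-C\sqrt T\qquad\text{on }G.\tag{15}$$
Let $R_1=C+2$, with $C$ as in (14). We also have
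$$|u'(x)|\le C\quad\text{at every low point }x\in G\text{ farther than }R_1\text{ from any unanchored end.}\tag{16}$$
Within distance $R_1$ of an anchored end this follows from (10). Elsewhere, $[x-R_1,x+R_1]\subset G$, and by (14) the oscillation of $u'$ on this interval is bounded. A sufficiently large $|u'(x)|$ would then force $u<-M$ on an interval of length $R_1-1$, contradicting (14).

*Step 2: for each compact interval $J_0\subset E$, the set $TJ_0$ contains no low point when $n$ is large.* Choose a compact interval $J\subset E$ that is a neighbourhood of $J_0$ in $[0,1]$. Form $G$ by extending $TJ$ on each side to the nearest anchor, or to the end of $[0,T]$ if there is none. By (13), $G$ has an anchored end and $hG\subset W$ for large $n$. Thus Step 1 applies.

By (14) and (16), $u\le C$ on $G$ within distance one of each low point covered by (16). Each such point in $TJ$ therefore contributes a fixed amount to $\int_{TJ}\omega_0(u)$. Consequently the low points in $TJ$ are covered by a bounded number of unit intervals.

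Suppose that the claim fails. Along a subsequence, the low points in $TJ$, multiplied by $h$, cluster at finitely many points, and some of them converge to a point $\tau\in J_0$. Choose $\xi>0$ so that $\{t\in[0,1]:|t-\tau|\le3\xi\}$ lies in $J$ and contains no other cluster point. By Lemma 4(b),
$$u(x)\ge c\,\xi T-C\qquad\text{when }\xi/2\le|hx-\tau|\le5\xi/2.$$

Take a smooth $\chi$ that equals one for $|t-\tau|\le\xi$ and zero for $|t-\tau|\ge2\xi$, and put $\varphi=T^{3/4}\Pi\{\chi(h\,\cdot)\}$. This function is $O(T^{3/4})$, vanishes outside $H=\{x\in[0,T]:|hx-\tau|\le5\xi/2\}$, and satisfies $\int(\varphi'')^2=O(T^{-3/2})$. By (15) and the last display, $u+\varphi\ge T^{3/4}/2$ on $H$, so its loss there is exponentially small. The Schwarz inequality and (14) give
$$\mathcal E_H(u+\varphi)\le\int_H(u'')^2+O(T^{-3/4}).$$
However, $H$ contains a low point and $|u'|\le C\sqrt T$, so $\int_H\omega_0(u)\ge cT^{-1/2}$. Since $\delta=o(1/T)$, (8) gives
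$$\mathcal E_H(u)\ge\int_H(u'')^2+c_JT^{-1/2}.$$
This contradicts the minimality of $u$.

*Step 3: $u\ge-C$ on $[0,T]$, and $|u'|\le C$ at every low point.* At anchors and on gaps of bounded length both bounds follow from (10). By the proof of Theorem 1, this covers the gaps $G$ for which $hG$ meets the compact set $W^c\cup(D\cap\{0,1\})$.

To any other gap of length at least $30\kappa$, apply Step 1 with $J$ empty. By (A3), an unanchored end of such a gap corresponds to a point of $E$. Step 2 then excludes low points within distance $R_1$ of it, so (16) holds at all low points of the gap. Finally, the set $G\cap\{u<-M\}$ consists of low points and has bounded measure, whence $u\ge-C$.

*Step 4: conclusion.* Let $d(x)$ be the distance from $x$ to the set of low points. On each excursion with $U>M_1$ this agrees with the function $d$ of Lemma 4(b). By Step 3, the polynomial $p$ of that lemma has bounded value and slope at the level ends. Hermite interpolation gives $p\le C+Cd$. Together with Lemma 4(b) and Step 3 this shows that
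$$c\,d(x)-C\le u(x)\le C\,d(x)+C\qquad(0\le x\le T).$$
By Step 2 and (13), uniformly in $t$,
$$\operatorname{dist}(t,E^c)-o(1)\le h\,d(t/h)\le\operatorname{dist}(t,D)+o(1).$$
This proves (4).

Let $(a,b)$ be a component of $E$ with $a,b\in\overline D$. By Step 2 and (13), the excursion $(y_1,y_2)$ containing $T(a+b)/2$ has two level ends, with $hy_1\to a$ and $hy_2\to b$. Put $\beta_n=p'(y_1)$ and $\beta_n'=-p'(y_2)$. These slopes are bounded, and on the excursion
$$u(x)=\frac{(x-y_1)(y_2-x)}{(y_2-y_1)^2}\{\beta_n(y_2-x)+\beta_n'(x-y_1)\}+O(1).$$
Evaluating $u\ge c\,d-C$ at distance $\sqrt T$ from each end gives $\beta_n,\beta_n'\ge c-o(1)$. Multiplication by $h$ yields the stated form on $[hy_1,hy_2]$, and (4) covers the rest of $[a,b]$.

For a component $(a,1]$, Step 2 shows that the excursion contains $T$. It therefore has only one level end, $p$ is linear, and the same argument applies. ∎

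### A.5 Proof of Theorem 3

If the theorem fails, then along a subsequence there are local minimizers with $\sup|u|=o(T)$. By (10) they satisfy $|u'|\le T$.

By Lemma 1 and continuity, there is an interval $I$ of positive length such that $-Q_t'\ge c\,\omega$ on $\mathbb R$ for all $t\in I$. Hence (9) gives $F\ge c\,\omega(U)>0$ on $TI$, and $U$ takes each value at most four times there. Thus $TI$ contains an interval of length at least $cT$ on which $|U|\ne M_1$. We cannot have $|U|<M_1$ on it, for then $F\ge c$ and a fourth difference of $U$ would be at least $cT^4$. So there is an excursion of length $R\ge cT$.

If $U>M_1$ on this excursion, Lemma 4(b) gives $\sup u\ge cT$, a contradiction. Suppose therefore that $U<-M_1$. Measure $x$ from a level end into the excursion and put $v=-U-M_1$. Then $v^{(4)}=-F$ and $F\asymp e^{-\alpha v}$. By Lemma 4(a),
$$v(x)=\rho(x)+o(1)\,x\qquad(0\le x\le R/2).\tag{17}$$

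We rule this case out with the second variation, using a Hardy-type test function as in the stability theory of singular solutions (Brezis and Vázquez, 1997). For every $\varphi\in\mathcal G$ supported in $(0,R)$,
$$\frac1{nh}\sum_il''(Y_i,u(x_i))\varphi^2(x_i)+2\int(\varphi'')^2\ge0.$$
Apply Lemma 2 with $j=2$ to $\varphi^2$. On each block,
$$\sup_B\varphi^2+\int_B|(\varphi^2)'|\le\frac C{|B|}\int_B\{\varphi^2+\delta^2(\varphi')^2\},$$
and $\delta^2\int(\varphi')^2\le\delta^2T^2\int(\varphi'')^2$. The total error is therefore $o(1)\int\{F\varphi^2+(\varphi'')^2\}$. On the excursion, Lemma 1 and (9) give $Q_{hx}''(u)\le-\{\alpha+o(1)\}F$. Hence, for large $n$,
$$\frac\alpha3\int F\varphi^2\le\int(\varphi'')^2.\tag{18}$$

Let $s_0$ be a large constant. Applying (18) to the projection under $\Pi$ of a smooth bump of scale $s$ gives
$$\int_s^{2s}F\le Cs^{-3}\qquad(s_0\le s\le R/3).\tag{19}$$
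Now fix $s\ge2s_0$ and let $n\to\infty$. The constants below do not depend on $s$. Dyadic summation of (19) gives $\int_s^{R/2}y^2F(y)\,dy\le C/s$.

Next, cut off $y^{3/2}$ smoothly on $[s_0/4,s_0/2]$ and $[2s,3s]$, and let $\varphi$ be the projection of the result. Before projection the third derivative is $O(y^{-3/2})$. Thus $\varphi^2\ge y^3/2$ on $[s_0,s]$, and $\int(\varphi'')^2\le\frac9{16}\log s+C$. By (18) and the boundedness of $F$,
$$\int_0^sy^3F(y)\,dy\le\frac{27}{8\alpha}\log s+C.$$
It follows that
$$\rho(s)\le\frac16\int_0^sy^3F(y)\,dy+\frac s2\int_s^{R/2}y^2F(y)\,dy\le\frac9{16\alpha}\log s+C.$$
Since $\rho$ is non-decreasing, (17) gives $F\ge cs^{-9/16}$ on $[0,s]$ for large $n$. Hence $\int_{s/2}^sF\ge cs^{7/16}$, which contradicts (19) when $s$ is large. ∎
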